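\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4wide,titlesec}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\titleformat{\subsection}[runin]{\normalfont\large\bfseries}{\thesubsection}{1em}{}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Op}{O_\prec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Var}{Var}

\title{Critical Points of the Burer--Monteiro Factorization\\ on Random Graphs}
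\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a factor $n^{o(1)}$, the width at which the Burer--Monteiro factorization solves the Max-Cut semidefinite program of a dense random graph on $n$ vertices. With probability tending to one, every solution of the program has rank $n^{2/5+o(1)}$, and every second-order critical point of the factorized problem is a global optimum once the width exceeds $n^{2/5+\varepsilon}$. The result holds for i.i.d.\ sub-Gaussian edge weights with any nonnegative mean. In particular it holds for almost every unweighted graph, where the generic guarantee at width $\sqrt{2n}$ does not apply and the guarantee for arbitrary costs requires width larger than $n/2$. The proof compares the optimal values before and after the insertion of one vertex, and it uses neither a density nor rotational invariance.

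\smallskip
\noindent\textbf{Keywords}: Nonconvex optimization, Benign landscape, Semidefinite programming, Random graphs, Cavity method.\\
\textbf{MSC codes}: 90C26, 90C22, 60B20, 05C80.
\end{abstract}

\section{Introduction}
Semidefinite relaxations are a standard tool for graph partitioning \cite{GW}, community detection \cite{MS} and synchronization \cite{BBV}. At large scale they are often solved by the method of Burer and Monteiro \cite{BM}: one writes the $n\times n$ variable as $YY^\top$, where $Y$ has $p\ll n$ columns, and runs a local algorithm on $Y$. The factorized problem is not convex, and its success has become a basic test case for the theory of nonconvex optimization in machine learning.

For the Max-Cut relaxation, some solution has rank at most $\sqrt{2n}$ \cite{Bar,Pat}. Boumal, Voroninski and Bandeira \cite{BVB} proved that all second-order critical points are optimal for Lebesgue-almost every cost if $p(p+1)/2>n$, and for every cost if $p>n/2$. Both thresholds are essentially sharp \cite{WW,OSV}. At smaller widths, second-order critical points are approximately optimal, with an error that decays like $1/p$ \cite{MMMO}. They are exactly optimal when there is a planted low-rank solution with a well-conditioned dual certificate \cite{BBV,Ling,RW,McR}. This leaves a question raised by practice and recalled in \cite{RW}: which width is needed for a \emph{typical} instance? Unweighted graphs form a set of costs of measure zero. To our knowledge, the best exact guarantee available for a uniformly random graph was therefore $p>n/2$.

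For centered Gaussian weights, statistical physics suggests an answer. The relaxation is then the ground state problem of a spin glass with infinitely many spin components, and Hastings \cite{Has} and Aspelmeier and Moore \cite{AM} argued that the ground state uses about $n^{2/5}$ of them. On the rigorous side, Montanari and Sen \cite{MS} found the leading order of the optimal value, and Bhardwaj and Narayanan \cite{BN} used a Gaussian comparison to exclude solutions of bounded rank on random graphs. The rank of random semidefinite programs is also the subject of the recent preprint \cite{ORS}. We could not consult its full text, and we claim no priority for Gaussian costs.

The present work answers the question for dense random graphs, and it goes beyond the Gaussian prediction in two directions. First, we prove that the exponent $2/5$ is universal. It gives the rank of all solutions for any i.i.d.\ sub-Gaussian weights with nonnegative mean, including the discrete, noncentered weights of an Erd\H os--R\'enyi graph (Theorem~\ref{th:rank}). Second, we prove that the same exponent governs the nonconvex landscape (Theorem~\ref{th:land}). Table~\ref{tab} gives an informal summary.

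\begin{table}[!htb]
\centering
\caption{Second-order critical points of width $p$ for a uniformly random graph on $n$ vertices.}
\label{tab}
\begin{tabular}{lll}
\toprule
Width & Critical points that solve the relaxation & Source\\
\midrule
$p>n/2$ & all & \cite{BVB}\\
$p\ge n^{2/5+\varepsilon}$ & all, with probability $1-o(1)$ & Theorem~\ref{th:land}\\
$p\le n^{2/5-\varepsilon}$ & none, with probability $1-o(1)$ & Theorem~\ref{th:land}\\
\bottomrule
\end{tabular}
\end{table}

The proof is a quantitative form of the cavity method \cite{MPV}. In our normalization, deleting a typical vertex lowers the optimal value by at most $3$, up to a small error. A solution of too small a rank would occasionally let a new vertex gain more than this. So would a dual certificate with too many small eigenvalues. The second argument is in the spirit of the marginal stability bounds of glassy physics \cite{MW}. We also use a spectral trial point, as in \cite{AM,MS}, and we test the Hessian along random directions, as in \cite{MMMO,Ling,RW}, with a diagonal reweighting as in \cite{McR}.

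Section~\ref{back} introduces the model and states the results that we quote. Section~\ref{main} contains the main results, and Section~\ref{proofs} proves the two theorems. Appendix~\ref{appA} proves the proposition on which both rest, and Appendix~\ref{appB} proves the random matrix estimates.

\section{Background and notation}\label{back}

\subsection{The semidefinite program}
Let $\cE_n$ be the set of positive semidefinite $n\times n$ matrices with unit diagonal. For a symmetric matrix $M$, set
\[
\val(M):=\max_{X\in\cE_n}\ip MX ,
\]
and call the maximizers the \emph{solutions} for $M$. By strong duality there is a diagonal matrix $\Lambda$ such that
\[
S:=\Lambda-M\succeq0,\qquad \tr\Lambda=\val(M),\qquad SX=0\ \text{ for every solution }X .
\]
It is unique, because $\Lambda_{ii}=(MX)_{ii}$. We call $S$ the \emph{certificate} of $M$. For every $X\in\cE_n$ we have $\ip SX=\val(M)-\ip MX$.

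\subsection{The factorized problem}
The Burer--Monteiro problem of width $p$ is to maximize $\ip M{YY^\top}$ over the matrices $Y\in\R^{n\times p}$ whose rows $Y_j$ are unit vectors. Such a matrix is a \emph{second-order critical point} if there is a diagonal $\Lambda_Y$ such that $S_Y:=\Lambda_Y-M$ satisfies
\begin{equation}\label{socp}
S_YY=0,\qquad \ip{S_Y}{VV^\top}\ge0\quad\text{whenever }\ip{V_j}{Y_j}=0\text{ for all }j .
\end{equation}
Every local maximum is a second-order critical point; see \cite{BVB}.

\subsection{Random weights}
Let $\omega_{ij}=\omega_{ji}$, $1\le i\le j\le n$, be i.i.d.\ with a fixed sub-Gaussian law of mean $\mu\ge0$ and variance $1$. The Max-Cut relaxation maximizes $\frac14\sum_{i,j}\omega_{ij}(1-X_{ij})$ over $\cE_n$. It is equivalent to the program above with
\begin{equation}\label{model}
M:=W-\beta\one\one^\top,\qquad W_{ij}:=\frac{\mu-\omega_{ij}}{\sqrt n},\qquad \beta:=\frac{\mu}{\sqrt n}.
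\end{equation}
Neither the diagonal weights nor a positive rescaling affects the solutions or the critical points. Hence the model includes the Erd\H os--R\'enyi graph $G(n,q)$ for every fixed $q\in(0,1)$, as well as uniform $\pm1$ weights.

\subsection{Probabilistic tools}
An event has \emph{overwhelming probability} if its complement has probability $O(n^{-k})$ for every $k$. We write $a\prec b$, or $a=\Op(b)$, if for every $\varepsilon>0$ we have $|a|\le n^\varepsilon b$ with overwhelming probability. Let $g(\zeta):=\int(\zeta-x)^{-1}\nu(dx)$, where $\nu$ is the semicircle law on $[-2,2]$. We quote three results.
\begin{itemize}
\item \emph{Edge estimates} \cite{EYY,BEKYY}. We have $(\|W\|-2)_+\prec n^{-2/3}$. For fixed $c>0$, uniformly over deterministic unit vectors $a,b$ and complex $\zeta$ with $\Re\zeta\ge2+n^{-2/3+c}$ and $|\zeta|\le10$,
\begin{equation}\label{iso}
a^\top(\zeta-W)^{-1}b-g(\zeta)\,a^\top b\prec n^{-1/2}(\Re\zeta-2)^{-1/4}.
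\end{equation}
\item \emph{Hanson--Wright inequality} \cite{RV}. Let $w$ have independent centered entries with variance $1/n$ and sub-Gaussian norm $O(n^{-1/2})$. For every deterministic $H$ and $s>0$,
\begin{equation}\label{HW}
\P\Big(\Big|w^\top Hw-\frac{\tr H}n\Big|>s\Big)\le2\exp\Big(-c\min\Big\{\frac{n^2s^2}{\|H\|_F^2},\frac{ns}{\|H\|}\Big\}\Big).
\end{equation}
\item \emph{Invariance principle} \cite[Theorem 2.1]{MOO}. Let $H$ be symmetric with zero diagonal and $\|H\|_F=1$. Let $\xi$ have i.i.d.\ entries from a fixed law with mean $0$, variance $1$ and finite third moment. The Kolmogorov distance between $\xi^\top H\xi$ and the same form in standard Gaussian variables is bounded by a function of $\max_j(H^2)_{jj}$ that tends to $0$ with its argument.
\end{itemize}

\section{Main results}\label{main}
From now on $M$ is the matrix \eqref{model}. We first record that no nearly optimal point concentrates on few directions. The proof is in Appendix~\ref{appA}.

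\begin{proposition}\label{prop}
Let $\varepsilon>0$. With probability tending to one, every $X\in\cE_n$ with $\ip MX\ge\val(M)-10$ satisfies $\|X\|_F\le n^{4/5+\varepsilon}$.
\end{proposition}

The first theorem bounds the number of small eigenvalues of the certificate and determines the rank of the solutions.

\begin{theorem}\label{th:rank}
There is a constant $C$, depending only on the law of the weights, such that for every $\varepsilon\in(0,2/5)$ the following hold with probability tending to one.
\begin{itemize}
\item[(i)] For $\eta=n^{-2/5+\varepsilon}$, the certificate of $M$ has at most $Cn\eta^{3/2}$ eigenvalues in $[0,\eta]$.
\item[(ii)] Every solution $X$ for $M$ satisfies $n^{2/5-\varepsilon}\le\rank X\le n^{2/5+\varepsilon}$.
\end{itemize}
\end{theorem}

The second theorem describes the landscape of the factorized problem.

\begin{theorem}\label{th:land}
Let $\varepsilon\in(0,2/5)$. With probability tending to one, the following hold for all widths $p$ simultaneously.
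\begin{itemize}
\item[(i)] If $p\ge n^{2/5+\varepsilon}$, then $YY^\top$ is a solution for $M$ for every second-order critical point $Y$.
\item[(ii)] If $p\le n^{2/5-\varepsilon}$, then there is no $Y\in\R^{n\times p}$ for which $YY^\top$ is a solution for $M$.
\end{itemize}
\end{theorem}

\begin{remark}
Taking $G(n,1/2)$, both theorems hold for all but a vanishing fraction of the labeled graphs on $n$ vertices. We do not assume that the solution is unique or that strict complementarity holds.
\end{remark}

\begin{remark}
The theorems identify the exponent, but not the behavior inside the window $n^{2/5\pm\varepsilon}$. The law of the weights is fixed, so sparse graphs are not covered.
\end{remark}

\section{Proofs}\label{proofs}
After fixing notation, we establish a priori estimates in Section~\ref{sec:apriori}. Theorem~\ref{th:rank} is proved in Section~\ref{sec:rank}. It uses two lemmas on the deletion and insertion of a vertex, which are stated and proved in Section~\ref{sec:tech} and depend only on the a priori estimates. Theorem~\ref{th:land} is proved in Section~\ref{sec:land}.

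\subsection{Notations}
We use the following conventions.
\begin{itemize}
\item The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on the law of the weights. We take $n$ large, and we work tacitly on events of overwhelming probability.
\item The entrywise product is $\odot$. A scalar added to a matrix stands for a multiple of the identity. A diagonal matrix $D$ has entries $D_j$ and positive and negative parts $D_\pm$. The coordinate projection on a set $J$ is $I_J$.
\item We set
\[
\rho:=n^{-1/5},\qquad z:=2+\rho^2,\qquad A:=z-M .
\]
\item A symmetric matrix $Z$ is \emph{admissible} if $\|Z\|_F\le n^{-4/5}\log n$. In that case $|\ip ZX|\le n^{1/5}\log n$ on $\cE_n$. We write the certificate of $M+Z$ as $S=A+D-Z$, so that $D=\Lambda-z$.
\item A matrix $T$ is \emph{balanced} if $T^\top\one=0$. A matrix $Y$ with $k\in\{n-1,n\}$ unit rows is \emph{spread} if $\|Y\|^2\le0.995\,k$.
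\item Given a vertex $i$, a prime denotes deletion of row $i$, and also of column $i$ for matrices indexed by pairs of vertices. The vectors $w$ and $m=w-\beta\one$ are the $i$-th columns of $W$ and $M$ without their $i$-th entry. They are independent of the minor $M'$.
\item A superscript $\circ$ marks an object that is a measurable function of $M'$, such as a solution $X^\circ$ for $M'$.
\end{itemize}
The minor $M'$ is $\sqrt{(n-1)/n}$ times a copy of the model of size $n-1$. This rescaling moves $z$ by $O(1/n)$, which affects none of the estimates below. Hence every estimate for $M$ also holds for $M'$, and the statements of Section~\ref{main} may be proved for $M'$ in place of $M$.

\subsection{A priori estimates}\label{sec:apriori}
The first two lemmas concern only the random matrix. They are proved in Appendix~\ref{appB}. Let $g_k(s):=\int(2+s-x)^{-k}\nu(dx)$. For $s\in(0,2]$, the explicit formula for $g$ gives
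\[
g_1+1/g_1=2+s,\qquad 1-g_1\asymp\sqrt s,\qquad g_2\asymp s^{-1/2},\qquad g_3\asymp s^{-3/2}.
\]

\begin{lemma}\label{lem:rmt}
The following hold with overwhelming probability.
\begin{itemize}
\item[(a)] $\|W\|\le2+\rho^2/2$, $\max_i|M_{ii}|\prec n^{-1/2}$, and $\sigma^\top W\sigma\le1.8\,n$ for all $\sigma\in\{\pm1\}^n$.
\item[(b)] Uniformly in $\eta\in[0,1]$, with $s=\eta+\rho^2$ and $k=1,2,3$,
\[
\max_{j,l}\big|((A+\eta)^{-k})_{jl}-g_k(s)\delta_{jl}\big|\prec n^{-1/2}s^{3/4-k}.
\]
\item[(c)] Let $\varphi(x)=x\log(e/x)$. For every set $J$ of vertices and every diagonal $\Gamma\succeq0$,
\begin{align}
I_J&\preceq2A+C_0\,\varphi(|J|/n),\label{small}\\
\Gamma&\preceq2\|\Gamma\|A+C\min\Big\{\frac{\|\Gamma\|_F}{\sqrt n},\ \frac{\log n}{n}\tr\Gamma\Big\}.\label{pot}
\end{align}
\end{itemize}
\end{lemma}

By (a), $0\preceq z-W\preceq A$ and $\|z-W\|\le5$. Thus, for any diagonal $D$ and any $T$,
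\begin{equation}\label{quad}
\ip{A+D}{TT^\top}\le\sum_j(5+D_j)\|T_j\|^2+\beta\|T^\top\one\|^2 .
\end{equation}
The mean of the weights contributes an eigenvalue $\beta n$ of order $\sqrt n$. We use balanced matrices so that the last term of \eqref{quad} vanishes.

Next, let $B=A'+D^\circ+\eta$ be positive definite, with $D^\circ$ diagonal, $\|D^\circ\|_F\le\sqrt n$ and $0\le\eta\le1$. Computing $B\one$ gives
\begin{equation}\label{shift}
B^{-1}m=B^{-1}\widetilde w-\frac{\one}{n-1},\qquad \widetilde w:=w+\frac{(z+\eta+D^\circ-W')\one}{n-1}.
\end{equation}
The shift $\widetilde w-w$ is a function of $M'$ of norm $O(n^{-1/2})$. By sub-Gaussianity and \eqref{HW},
\begin{equation}\label{conc}
\ip{a^\circ}{\widetilde w}\prec\frac{\|a^\circ\|}{\sqrt n},\qquad \widetilde w^\top H^\circ\widetilde w-\frac{\tr H^\circ}n\prec\frac{\|H^\circ\|_F}n ,
\end{equation}
and the same holds for $w$.

\begin{lemma}\label{lem:x}
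For $\eta\in[\rho^2,1]$, let $x_\eta:=(A'+\eta)^{-1}m$. Uniformly in $i$ and $\eta$:
\begin{itemize}
\item[(a)] $\|x_\eta\|_\infty^2\prec(n\sqrt\eta)^{-1}\le n^{-4/5}$, $\ \|x_\eta\|^2\lesssim\eta^{-1/2}$, and $m^\top x_\eta\ge1-C\sqrt\eta$.
\item[(b)] If $D^\circ$ is diagonal and $\|D^\circ\|_F^2+|\tr D^\circ|\prec n^{3/5}$, then $x_\eta^\top D^\circ x_\eta\prec\rho$.
\item[(c)] For fixed $i$, with probability $1-o(1)$, $\|x_\eta\|_4^2\le C(n\eta)^{-1/2}$ for all $\eta=2^{-k}\in[\rho^2,1]$.
\end{itemize}
\end{lemma}

For a spread $Y$ with $k$ rows and $d\in\R^k$, define a matrix $\cT_Y(d)$ by
\begin{equation}\label{Tdef}
\cT_Y(d)_j:=d_jY_j-\big(b-\ip b{Y_j}Y_j\big),\qquad b:=(k-Y^\top Y)^{-1}Y^\top d .
\end{equation}
Then $\|b\|\lesssim\|d\|/\sqrt n$, and direct computation gives
\begin{equation}\label{T}
\cT_Y(d)\text{ is balanced},\qquad\ip{\cT_Y(d)_j}{Y_j}=d_j,\qquad\|\cT_Y(d)_j\|\le|d_j|+C\|d\|/\sqrt n .
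\end{equation}

\begin{lemma}\label{lem:apriori}
With overwhelming probability, every $X\in\cE_n$ with $\ip AX\le n/100$ has $\|X\|\le0.99\,n$. Moreover, simultaneously for all admissible $Z$ and all solutions $X=YY^\top$ for $M+Z$, we have $\|X\|\le0.99\,n$ and
\[
\ip AX+\|D\|_F^2+|\tr D|\prec n^{3/5},\qquad\beta\|Y^\top\one\|\prec\rho .
\]
\end{lemma}

\begin{proof}
Suppose that $\ip AX\le n/100$ and $\|X\|>0.99\,n$, where $X=YY^\top$. Take a unit vector $a$ such that $t=Ya$ has $\|t\|^2=\|X\|$, and let $\sigma$ be the sign vector of $t$. Since $|t_j|\le1$, we have $\|\sigma-t\|^2\le n-\|t\|^2\le n/100$. Also $t^\top(z-W)t\le\ip AX$. Therefore $\sigma^\top(z-W)\sigma\le0.12\,n$, which contradicts Lemma~\ref{lem:rmt}(a).

Let $X_0:=A^{-3}/g_3(\rho^2)$. By Lemma~\ref{lem:rmt}(b), $(X_0)_{jj}=1+\Op(\rho)$ and $\ip A{X_0}\lesssim n^{3/5}$. Divide $X_0$ by its largest diagonal entry and then raise the diagonal to one. This gives $X_1\in\cE_n$ with $\ip A{X_1}\prec n^{4/5}$. Hence every solution $X$ for $M+Z$ has $\ip AX\prec n^{4/5}$, and so $\|X\|\le0.99\,n$.

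The equation $SY=0$ reads $DY=-AY+ZY$. Pair it with $\cT_Y(d)$, where $d_j=D_j$. By \eqref{T}, \eqref{quad} and the Cauchy--Schwarz inequality for the form $A$,
\[
\|D\|_F\lesssim\ip AX^{1/2}+1 .
\]
From $\ip SX=0$ we get $\ip AX=-\tr D+\Op(n^{1/5})$. From $\ip S{X_0}\ge0$ we get
\[
-\tr D\le\Op\big(n^{3/5}+n^{3/10}\|D\|_F\big).
\]
Together, these three relations give the first bound. For the second, take Frobenius norms in $\beta\one\one^\top Y=-(z-W)Y-DY+ZY$ and use $\|(z-W)Y\|_F^2\le5\ip AX$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:rank}}\label{sec:rank}
The lower bound in (ii) follows from Proposition~\ref{prop}, because $\rank X\ge n^2/\|X\|_F^2$. The upper bound follows from (i), applied with $\varepsilon/2$, and from $SX=0$. We prove (i) in three steps, using Lemmas~\ref{lem:del} and~\ref{lem:ins} without perturbation ($Z=0$ and $Z^\circ=0$). Let $\delta=\varepsilon/10$.

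\smallskip
\emph{Step 1: with probability tending to one, $\min_iD_i\ge-1/5$.}
We work on the event of Proposition~\ref{prop} with the bound $n^{0.85}$. Let $X$ be a solution for $M$, and let $i$ be any vertex with $D_i\le0$. Then
\[
\val(M)=\ip{M'}{X'}+2\Lambda_{ii}-M_{ii}\le\val(M')+2z-M_{ii}.
\]
Let $X^\circ$ be a solution for $M'$. The matrix $X^\circ\oplus1\in\cE_n$ is then within $5$ of the optimum for $M$, so $\|X^\circ\|_F\le n^{0.85}$. The bound \eqref{conc} holds for all $i$ at once, and it gives $h^2:=w^\top X^\circ w=1+o(1)$.

Apply both lemmas with $\eta=n^{-1/10}$. In each of them $\|t\|^2\le n^{0.85}$, so $\|x_\eta\odot t\|^2\prec n^{-1/10}$. We obtain
\[
3-o(1)\le\val(M)-\val(M')\le3+2D_i+o(1),
\]
and hence $D_i\ge-o(1)$.

\smallskip
\emph{Step 2: for fixed $i$, with probability tending to one,}
\begin{equation}\label{three}
\val(M)-\val(M')\le3+n^{4\delta}\rho .
\end{equation}
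By Lemma~\ref{lem:apriori} and Proposition~\ref{prop}, with probability tending to one all but $o(n)$ vertices satisfy $|D_i|\le n^\delta\rho$ and $(X^2)_{ii}\le n^{3/5+3\delta}$. For these vertices, Lemma~\ref{lem:del} with $\eta=\rho^2$ gives \eqref{three}. The claim follows by exchangeability.

\smallskip
\emph{Step 3: small eigenvalues would violate \eqref{three}.}
Let $S^\circ=A'+D^\circ$ be the certificate of $M'$. By Proposition~\ref{prop} and Step 1, applied to $M'$, we may assume that $\|X^\circ\|_F\le n^{4/5+\delta}$ and $\|D^\circ_-\|\le1/4$. Then \eqref{pot} gives $D^\circ_-\preceq A'/2+\Op(\rho)$, and so
\begin{equation}\label{dom}
A'+D^\circ_+\preceq2S^\circ+\Op(\rho).
\end{equation}
Let $\eta=n^\varepsilon\rho^2$, $R=(S^\circ+\eta)^{-1}$ and $x=Rm$. By \eqref{small} and \eqref{dom}, $I_{\{j\}}\preceq4S^\circ+\Op(\rho)$. Therefore
\[
(R^2)_{jj}=\|RI_{\{j\}}R\|\prec\eta^{-1}+\rho\eta^{-2}\lesssim n^{3/5}.
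\]
By \eqref{shift} and \eqref{conc}, $\|x\|_\infty^2\prec\rho^2$. In particular $\|x\|\le n^{2/5}$, so Lemma~\ref{lem:ins} applies to $x$.

In that lemma, $h=1+\Op(n^\delta\rho)$ and $t=X^\circ w/h$. By \eqref{conc}, $t_j^2\prec((X^\circ)^2)_{jj}/n\le\|X^\circ\|/n$. Thus $\Gamma:=\diag(t_j^2+x_j^2)$ satisfies $\|\Gamma\|\prec n^\delta\rho$ and $\tr\Gamma/n\prec n^{2\delta}\rho^2$. Using \eqref{pot} and \eqref{dom},
\[
\sum_j(1+|D^\circ_j|)\Gamma_jx_j^2\le2x^\top\Gamma x+\|\Gamma\|\,x^\top D^\circ_+x\prec n^{2\delta}\big(\rho\,x^\top S^\circ x+\rho^2\|x\|^2\big).
\]
Moreover $S^\circ x-m=-\eta x$ and $x^\top S^\circ x=m^\top x-\eta\|x\|^2$. Since $\eta^2+n^{3\delta}\rho^2=o(\eta)$, inequality \eqref{ins} yields
\[
\val(M)-\val(M')\ge2+(1-n^{3\delta}\rho)\,m^\top x+\tfrac12\eta\|x\|^2-n^{3\delta}\rho .
\]
Now $m^\top x$ is the maximum of $2m^\top y-y^\top(S^\circ+\eta)y$ over $y$. Taking $y=x_\eta$ and using Lemma~\ref{lem:x},
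\[
m^\top x\ge m^\top x_\eta-x_\eta^\top D^\circ x_\eta\ge1-C\sqrt\eta .
\]
As $n^{4\delta}\rho\le\sqrt\eta$, comparison with \eqref{three} gives $\|x\|^2\lesssim\eta^{-1/2}$.

Finally, $\|R^2\|_F\le\eta^{-1}(\tr R^2)^{1/2}$ and $n\eta^2\ge n^{1/5}$. Hence \eqref{shift} and \eqref{conc} give $\tr R^2/n\lesssim\|x\|^2+1$. The number of eigenvalues of $S^\circ$ in $[0,2\eta]$ is therefore at most $9\eta^2\tr R^2\lesssim n\eta^{3/2}$. This proves (i). \qed

\subsection{Technical lemmas}\label{sec:tech}
We first show how to restore unit rows without changing the sum of the rows.

\begin{lemma}\label{lem:round}
Let $Y$ be spread, let $\|V-Y\|_F\le n^{2/5}$, and put $r_j=\|V_j\|-1$. Let $J$ contain all rows except possibly one with $r_j=0$. Let $S=A+D-Z$, or the same with $A'$ if $Y$ has $n-1$ rows, where $D$ is diagonal, $\sum_j|D_j|\le n$ and $\|Z\|\le1$. Then there is a positive semidefinite $\widehat X$ with unit diagonal such that $\|\widehat X-YY^\top\|_F\lesssim\sqrt n\,\|V-Y\|_F$ and
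\[
\ip S{\widehat X}\le\ip S{VV^\top}+C\Big(\sum_{j\in J}\|(SV)_j\|^2+\frac1n\sum_{j\notin J}\|(SV)_j\|^2+\sum_j(1+|D_j|)r_j^2\Big).
\]
\end{lemma}

\begin{proof}
Let $U$ be obtained by normalizing the rows of $V$, with an arbitrary choice for zero rows. Then $\|U-V\|_F=\|r\|\le\|V-Y\|_F$, so $\|U\|^2\le0.999\,k$, where $k$ is the number of rows. Define
\[
\Phi(a):=\sum_j\|U_j+a\|-\Big\langle a,\sum_jV_j\Big\rangle,\qquad\|a\|\le1/2 .
\]
On this ball, $\|U_j+a\|\ge1+\ip{U_j}a+(\|a\|^2-\ip{U_j}a^2)/3$. Consequently
\[
\Phi(a)-\Phi(0)\ge cn\|a\|^2-\sqrt n\,\|r\|\|a\| .
\]
So $\Phi$ has an interior minimizer $a$, and $\|a\|\lesssim\|r\|/\sqrt n$. Set $\widehat Y_j=(U_j+a)/\|U_j+a\|$ and $\widehat X=\widehat Y\widehat Y^\top$.

The equation $\nabla\Phi(a)=0$ says that $T=\widehat Y-V$ is balanced. Also $\|T_j\|\le|r_j|+C\|r\|/\sqrt n$, which gives the first claim. For the second, expand $\ip S{\widehat X}=\ip S{VV^\top}+2\ip{SV}T+\ip S{TT^\top}$ and use \eqref{quad}.
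\end{proof}

In both applications, $V_j=Y_j\pm x_jy$ for a unit vector $y$. With $t_j=\ip{Y_j}y$, this gives $r_j^2\le(\|V_j\|^2-1)^2\lesssim x_j^2(t_j^2+x_j^2)$. When $x=x_\eta$ and $\|D\|_F^2\prec n^{3/5}$, Lemma~\ref{lem:x}(a) gives $\|D\|_F^2\|x\|_\infty^2\prec\rho$. Using $|D_j|\le1+D_j^2$ and $|t_j|\le1$, we conclude that
\begin{equation}\label{err}
\|(D-\eta)x\|^2+\sum_j(1+|D_j|)x_j^2(t_j^2+x_j^2)\lesssim\sqrt\eta+\|x\odot t\|^2+\Op(\rho).
\end{equation}

\begin{lemma}[Deletion]\label{lem:del}
Let $\eta\in[\rho^2,1]$. The following holds simultaneously for all admissible $Z$, all solutions $X$ for $M+Z$ and all vertices $i$ with $D_i\le1$. With $t=(X_{ji})_{j\ne i}$, there is $\widehat X\in\cE_{n-1}$ such that $\|\widehat X\oplus0-X\|_F\lesssim n^{3/5}$ and
\[
\ip{M'}{\widehat X}\ge\ip MX-3-2D_i-C\big(\sqrt\eta+\|x_\eta\odot t\|^2\big)-\Op(\rho).
\]
\end{lemma}

\begin{proof}
Write $X=YY^\top$, $y=Y_i$ and $x=x_\eta$. We first show that
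\begin{equation}\label{Dx}
x^\top D'x\prec\rho ,
\end{equation}
although $D'$ depends on $w$. Let $S^\circ=A'+D^\circ$ be the certificate of $M'$. By Lemma~\ref{lem:x}(b), it suffices to bound $x^\top(D'-D^\circ)x$. The rows $j\ne i$ of $SY=0$ read
\[
(D'-D^\circ)Y'=my^\top-S^\circ Y'+(ZY)' .
\]
Pair this identity with $T=\cT_{Y'}(x\odot x)$. The left side gives $x^\top(D'-D^\circ)x$. By \eqref{T}, the rows of $T$ have norm $\Op(n^{-4/5})$, so $\|T\|_F^2+\ip{S^\circ}{TT^\top}\prec n^{-3/5}$. The first and third terms on the right therefore contribute $\Op(n^{-3/10})$.

For the second term, note that
\[
\val(M')+M_{ii}\le\val(M)\le\ip MX+2n^{1/5}\log n,\qquad \ip MX=\ip{M'}{X'}+2(MX)_{ii}-M_{ii},
\]
and that $(MX)_{ii}=z+D_i-(ZX)_{ii}\le4$. Hence $\ip{S^\circ}{X'}\prec n^{1/5}$. It follows that
\[
\ip T{S^\circ Y'}^2\le\ip{S^\circ}{TT^\top}\ip{S^\circ}{X'}\prec\rho^2,
\]
which proves \eqref{Dx}.

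Let $\xi\in\R^n$ have $\xi_i=1$ and remaining entries $x$. The matrix $V=Y-\xi y^\top$ has $V_i=0$ and $SV=-S\xi y^\top$. Since $x^\top A'x\le m^\top x$,
\begin{align*}
\ip S{VV^\top}=\xi^\top S\xi&=A_{ii}+D_i-2m^\top x+x^\top A'x+x^\top D'x-\xi^\top Z\xi\\
&\le1+D_i+C\sqrt\eta+\Op(\rho).
\end{align*}
Also $(S\xi)'=(D'-\eta)x-(Z\xi)'$. Apply Lemma~\ref{lem:round} to $Y'$, $V'$ and $S'$, and use \eqref{err}. The resulting $\widehat X$ satisfies the required distance bound, because $\|x\|\lesssim n^{1/10}$, and
\[
\ip{S'}{\widehat X}\le1+D_i+C\big(\sqrt\eta+\|x\odot t\|^2\big)+\Op(\rho).
\]
To conclude, observe that
\[
\ip{M'+Z'}{\widehat X}=\ip{M+Z}X-z-D_i-\ip{S'}{\widehat X},
\]
and that $\ip ZX-\ip{Z'}{\widehat X}\prec\rho$.
\end{proof}

\begin{lemma}[Insertion]\label{lem:ins}
Let $Z^\circ$ be admissible, and let $X^\circ=Y^\circ(Y^\circ)^\top$ be a solution for $M'+Z^\circ$, with certificate $S^\circ=A'+D^\circ-Z^\circ$. Write $(Y^\circ)^\top w=hy$, with $h\ge0$ and $\|y\|=1$, and put $t=Y^\circ y$. For every $x$ with $\|x\|\le n^{2/5}$ there is $\widehat X\in\cE_n$ such that
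\begin{equation}\label{ins}
\begin{aligned}
\ip{M+Z^\circ\oplus0}{\widehat X}\ge{}&\ip{M'+Z^\circ}{X^\circ}+2h+2m^\top x-x^\top S^\circ x\\
&-C\|S^\circ x-m\|^2-C\sum_j(1+|D_j^\circ|)x_j^2(t_j^2+x_j^2)-\Op(\rho).
\end{aligned}
\end{equation}
If $x=x_\eta$ with $\eta\in[\rho^2,1]$, then $\|\widehat X-X^\circ\oplus0\|_F\lesssim n^{3/5}$ and
\begin{equation}\label{ins2}
\ip M{\widehat X}\ge\ip{M'}{X^\circ}+1+2h-C\big(\sqrt\eta+\|x_\eta\odot t\|^2\big)-\Op(\rho).
\end{equation}
\end{lemma}

\begin{proof}
Listing the vertex $i$ last, set
\[
Y=\begin{pmatrix}Y^\circ\\ y^\top\end{pmatrix},\qquad
V=\begin{pmatrix}Y^\circ+xy^\top\\ y^\top\end{pmatrix},\qquad
S=A+(D^\circ-Z^\circ)\oplus0=\begin{pmatrix}S^\circ&-m\\-m^\top&A_{ii}\end{pmatrix}.
\]
For every $\widehat X\in\cE_n$ we have $\ip{M+Z^\circ\oplus0}{\widehat X}=\ip{M'+Z^\circ}{X^\circ}+z-\ip S{\widehat X}$. Since $S^\circ Y^\circ=0$,
\[
\ip S{VV^\top}=A_{ii}-2m^\top t-2m^\top x+x^\top S^\circ x,\qquad(SV)'=(S^\circ x-m)y^\top .
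\]
Here $z-A_{ii}\prec n^{-1/2}$, and $m^\top t=h+\Op(\rho)$ by Lemma~\ref{lem:apriori}. The last row of $V$ is a unit vector. The last row of $SV$ has norm $\Op(1+\|x\|)$, because $h\prec1$ by \eqref{conc}. Lemma~\ref{lem:round} now gives \eqref{ins}.

For $x=x_\eta$ we have $S^\circ x-m=(D^\circ-\eta-Z^\circ)x$. By Lemma~\ref{lem:x}, $2m^\top x-x^\top S^\circ x\ge1-C\sqrt\eta-\Op(\rho)$. The distance bound follows from Lemma~\ref{lem:round}, and it shows that the two terms containing $Z^\circ$ differ by $\Op(\rho)$. Together with \eqref{err}, this proves \eqref{ins2}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:land}}\label{sec:land}
Part (ii) follows from Theorem~\ref{th:rank}(ii), applied with $\varepsilon/2$. For part (i), let $S=A+D$ be the certificate of $M$, let $X_*$ be a solution, and set $\eta=n^{-2/5+\varepsilon/2}$. With probability tending to one, the a priori estimates hold, $\|X_*\|_F\le n^{0.85}$, $\|D_-\|\le1/4$, and $S$ has at most $N:=Cn^{2/5+3\varepsilon/4}$ eigenvalues in $[0,\eta]$. The rest of the proof is deterministic. Put $B:=\diag(1+|D_j|)$, so that $\tr B\lesssim n$.

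Let $Y$ satisfy \eqref{socp} with $p\ge n^{2/5+\varepsilon}$, and let $X=YY^\top$. The matrix $\Delta:=S_Y-S$ is diagonal, and the optimality gap is
\[
\gamma:=\ip SX=-\tr\Delta .
\]
Testing \eqref{socp} on a matrix with one nonzero row gives $-\Delta_j\le S_{jj}\lesssim B_j$.

Let $a\in\R^p$ be a unit vector, let $t=Ya$, and let $u\sim\mathcal N(0,X_*)$. Then $Su=0$ and $\E u_j^2=1$. If $\ip{T_j}{Y_j}=u_jt_j$ for all $j$, then $V=ua^\top-T$ is allowed in \eqref{socp}, and so
\begin{equation}\label{test}
0\le\ip S{TT^\top}+\sum_j\Delta_j\|V_j\|^2 .
\end{equation}

\smallskip
\emph{The point $Y$ is spread.}
Take $T_j=u_jt_jY_j$, so that $\|V_j\|^2=u_j^2(1-t_j^2)$. Taking expectations in \eqref{test} and using \eqref{quad},
\[
\gamma\le C\,t^\top Bt+\beta\sum_{j,l}t_jt_l(X_*)_{jl}X_{jl}.
\]
Summing over an orthonormal basis of vectors $a$ gives $p\gamma\lesssim n+\beta n\|X_*\|_F\lesssim n^{1.35}$. Therefore $\ip AX=\gamma+\ip A{X_*}=o(n)$, and $Y$ is spread by Lemma~\ref{lem:apriori}.

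\smallskip
\emph{Upper bound on the gap.}
Pair the identity $\Delta Y=-SY$ with $\cT_Y(d)$, where $d_j$ is the sign of $\Delta_j$. By \eqref{T}, \eqref{quad} and the Cauchy--Schwarz inequality for $S$, we get $\sum_j|\Delta_j|\lesssim\sqrt{n\gamma}$.

Now take $T=\cT_Y(u\odot t)$ in \eqref{test}. This matrix is balanced, so $\E\ip S{TT^\top}\lesssim t^\top Bt$. The vector $b$ in \eqref{Tdef} satisfies $\E\|b\|^2\lesssim\|t\|^2/n\le1$, and
\[
\big|\|V_j\|^2-u_j^2(1-t_j^2)\big|\le2|u_j|\|b\|+\|b\|^2 .
\]
Taking expectations yields $\gamma\lesssim t^\top Bt+\sqrt\gamma\,\|t\|$, and hence $\gamma\lesssim t^\top Bt$. Minimizing over $a$,
\begin{equation}\label{gapup}
\gamma\le C\lambda,\qquad\lambda:=\lambda_{\min}(Y^\top BY).
\end{equation}

\smallskip
\emph{Lower bound on the gap.}
Suppose that $\lambda>0$. Then $B^{1/2}XB^{1/2}\succeq\lambda P$ for an orthogonal projection $P$ of rank $p$. Since $A\succeq0$, we have $B=1+D+2D_-\preceq S+2$. By the Courant--Fischer theorem, all but at most $N$ eigenvalues of the positive semidefinite matrix $B^{-1/2}SB^{-1/2}$ are at least $\eta/3$. It follows that
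\[
\gamma\ge\lambda(p-N)\eta/3\ge\lambda\,n^{3\varepsilon/2}/6 ,
\]
which contradicts \eqref{gapup}. Thus $\lambda=0$, and \eqref{gapup} gives $\gamma=0$. \qed

\appendix

\section{Proof of Proposition~\ref{prop}}\label{appA}
This appendix uses only Sections~\ref{sec:apriori} and~\ref{sec:tech}.

\subsection{Outline of the proof}
Fix $\varepsilon\in(0,1/20)$ and a large number $L$. The constants $C$, $K_0$ and $K$ below do not depend on $L$, whereas $\prec$ and $o(1)$ may. On symmetric matrices of size $n$ or $n-1$, define the norm
\[
\Theta(X):=\frac{\|X\|_F+\sqrt L\,\|X\|}n .
\]
Let $\psi(s):=s/\rho+K\min\{s,1\}$, where $K$ is chosen in Section~\ref{A3}, and put
\[
F:=\max_{X\in\cE_n}\big[\ip MX+\Theta(X)/\rho\big],\qquad F^\circ:=\max_{X\in\cE_{n-1}}\big[\ip{M'}X+\psi(\Theta(X))\big].
\]
The proof has three steps.
\begin{itemize}
\item[i)] Few rows of a maximizer $X$ have norm much larger than $\sqrt n\,\Theta(X)$.
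\item[ii)] Consequently, for a fixed vertex $i$,
\begin{equation}\label{upper}
\P\big(F-F^\circ>3+n^\varepsilon\rho\big)\le e^{-10L}+o(1).
\end{equation}
\item[iii)] If a maximizer for $F^\circ$ has $\Theta\ge n^{2\varepsilon}\rho$, then the event in \eqref{upper} has conditional probability much larger than $e^{-10L}$.
\end{itemize}

We will use two observations. First, each maximizer is a solution for an admissibly perturbed cost. Indeed, let $X^\circ$ attain $F^\circ$, and let $Z_0$ be a subgradient of $\Theta$ at $X^\circ$. Then $\|Z_0\|_F\le(1+\sqrt L)/n$, and $\ip{Z_0}X\le\Theta(X)$ with equality at $X^\circ$. Since $\psi$ is increasing, $X^\circ$ maximizes the concave function $\ip{M'}X+\psi(\ip{Z_0}X)$ over $\cE_{n-1}$. It is therefore a solution for $M'+\kappa Z_0$, for some $\kappa\in[1/\rho,1/\rho+K]$, and $\kappa Z_0$ is admissible. The argument for $F$ is the same.

Second, a change of Frobenius norm $O(n^{3/5})$ alters $\Theta/\rho$ and $\psi(\Theta)$ by $\Op(\rho)$. This applies to the matrices $\widehat X$ in Lemma~\ref{lem:del} and in \eqref{ins2}.

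\subsection{Proof of i): few rows are long}
Let $X$ attain $F$, and set $\theta:=\max\{\rho,\min\{\Theta(X),1\}\}$. Then $\|X\|\le n\theta$, so Lemma~\ref{lem:apriori} gives
\begin{equation}\label{XAX}
\tr(XAX)\le\|X\|\ip AX\prec n^2\theta\rho^2 .
\end{equation}
We may assume $C_0\ge1$ in \eqref{small}. Let $K_0=26C_0$ and $J:=\{i:(X^2)_{ii}>K_0n\theta^2\}$. We claim that $|J|\le e^{-10L}n$. If $\theta=1$, then $J$ is empty. So suppose that $\Theta(X)\le\theta$ and $|J|>e^{-10L}n$.

Keep $X$ fixed, and let $v=X\xi$ with $\xi$ standard Gaussian. Put
\[
J_\xi:=\{i\in J:v_i^2\ge L(X^2)_{ii}\},\qquad\pi_L:=\P(\xi_1^2\ge L)\ge e^{-2L}.
\]
Split $\xi$ into its component along the $i$-th row of $X$ and the orthogonal part. Since $\E[\xi_1^2\mid\xi_1^2\ge L]\le L+2$, we obtain, for $i\in J$,
\[
\E\big[\mathbb I_{\{i\in J_\xi\}}\|v\|^2\big]\le\pi_L\big(\|X\|_F^2+(L+2)\|X\|^2\big)\le2\pi_Ln^2\theta^2 .
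\]
By concavity, $\varphi(x)\le e^{-12L}+12Lx$, and by assumption $e^{-12L}\le\pi_L|J|/n$. Evaluate \eqref{small} for the set $J_\xi$ on the vector $v$, and take the expectation in $\xi$. This gives
\[
K_0L\pi_L|J|n\theta^2\le2\tr(XAX)+25C_0L\pi_L|J|n\theta^2 .
\]
By \eqref{XAX}, this forces $\theta\prec\rho^2$, which contradicts $\theta\ge\rho$.

\subsection{Proof of ii): deleting a vertex}\label{A3}
Choose $\eta=2^{-k}\le1$ with $\theta^2\le\eta\le2\theta^2$. Call the vertex $i$ good if the bounds of Lemma~\ref{lem:x}(c) hold for it and
\[
i\notin J,\qquad(XAX)_{ii}\le n\theta\rho,\qquad|D_i|\le n^{\varepsilon/2}\rho .
\]
By step i), \eqref{XAX}, Lemma~\ref{lem:apriori} and Markov's inequality, the expected fraction of vertices that are not good is at most $e^{-10L}+o(1)$.

For a good vertex, evaluate \eqref{pot} with $\Gamma=\diag(x_\eta\odot x_\eta)\oplus0$ on the $i$-th column of $X$:
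\begin{equation}\label{xt}
\|x_\eta\odot t\|^2\le2\|x_\eta\|_\infty^2(XAX)_{ii}+C\frac{\|x_\eta\|_4^2}{\sqrt n}(X^2)_{ii}\le C\theta+\Op(\rho).
\end{equation}
Lemma~\ref{lem:del} now provides $\widehat X$ with
\[
\ip{M'}{\widehat X}\ge\ip MX-3-K\theta-\Op(n^{\varepsilon/2}\rho),
\]
and this defines the constant $K$. Since $\psi(\Theta(\widehat X))\ge\Theta(X)/\rho+K\theta-\Op(\rho)$, every good vertex satisfies $F-F^\circ\le3+n^\varepsilon\rho$. Exchangeability gives \eqref{upper}.

\subsection{Proof of iii): inserting a vertex}
We need a lower bound on the upper tail of the quantity $h^2$ in Lemma~\ref{lem:ins}.

\begin{lemma}\label{lem:tail}
Let $L\ge100$. Uniformly over deterministic $X\in\cE_{n-1}$ with $\Theta(X)\ge\rho$,
\[
\P\big(w^\top Xw\ge1+\sqrt L\,\Theta(X)/40\big)\ge e^{-2L}-o(1).
\]
\end{lemma}

\begin{proof}
Let $a_1\ge a_2\ge\dots\ge0$ be the eigenvalues of $X/n$, and let $\tau^2=\sum_ka_k^2$. Then $\Theta:=\Theta(X)=\tau+\sqrt La_1$ and $\tau\ge\rho/(1+\sqrt L)$.

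The diagonal part of $w^\top Xw$ is $\|w\|^2=1+\Op(n^{-1/2})$, so its fluctuation is negligible compared with $\tau$. Also $(X^2)_{jj}\le\|X\|=o(\|X\|_F^2)$, so the invariance principle applies to the off-diagonal part. It therefore suffices to prove that
\[
\P\big(Q\ge\sqrt L\,\Theta/32\big)\ge e^{-2L},\qquad Q:=\sum_ka_k(\xi_k^2-1),
\]
where the $\xi_k$ are independent standard Gaussian variables.

Suppose first that $\sqrt La_1\ge\tau$. By Chebyshev's inequality, the terms with $k\ge2$ sum to at least $-2\tau$ with probability at least $1/2$. If moreover $\xi_1^2\ge L+1$, then $Q\ge La_1-2\tau\ge(\sqrt L-2)\Theta/2$. The two events are independent, and both occur with probability at least $e^{-2L}$.

Suppose now that $\sqrt La_1<\tau$, and let $\lambda=\sqrt L/(8\tau)$. Then $\lambda a_1\le1/8$, and the explicit Laplace transform gives
\[
\E e^{\lambda Q}\ge e^{\lambda^2\tau^2}=e^{L/64},\qquad\E e^{2\lambda Q}\le e^{8\lambda^2\tau^2}=e^{L/8}.
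\]
By the Paley--Zygmund inequality, $\lambda Q\ge L/64-\log2\ge L/128$ with probability at least $e^{-L/8}/4$. On this event $Q\ge\sqrt L\,\tau/16\ge\sqrt L\,\Theta/32$.
\end{proof}

Let $X^\circ$ attain $F^\circ$, let $\mathcal B$ be the event $\{\Theta(X^\circ)\ge n^{2\varepsilon}\rho\}$, and put $\theta^\circ=\min\{\Theta(X^\circ),1\}$. Condition on a minor in $\mathcal B$. By Lemma~\ref{lem:tail} and \eqref{HW}, with conditional probability at least $e^{-2L}-e^{-10L}-o(1)\ge e^{-3L}$,
\begin{equation}\label{lucky}
h^2\ge1+\sqrt L\,\theta^\circ/40\qquad\text{and}\qquad\|X^\circ w\|^2\le Cn\,\Theta(X^\circ)^2 .
\end{equation}
On this event, the vector $t=X^\circ w/h$ satisfies $\|t\|^2\le Cn(\theta^\circ)^2$; when $\theta^\circ=1$ we use $\|t\|^2\le n$. By \eqref{conc} and the analogue of \eqref{XAX}, also $t^\top A't\prec n\theta^\circ\rho^2$.

Choose $\eta=2^{-k}\le1$ with $(\theta^\circ)^2\le\eta\le2(\theta^\circ)^2$. Arguing as in \eqref{xt}, with \eqref{pot} for $A'$, we get $\|x_\eta\odot t\|^2\lesssim\theta^\circ$ outside an event of probability $o(1)$. Then \eqref{ins2} gives
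\[
F-F^\circ\ge1+2h-(C+K)\theta^\circ-\Op(\rho).
\]
By \eqref{lucky} and the concavity of the square root, $h\ge1+\big((1+\sqrt L/40)^{1/2}-1\big)\theta^\circ$. Since $C$ and $K$ do not depend on $L$, for large $L$ we obtain $F-F^\circ\ge3+\theta^\circ>3+n^\varepsilon\rho$. Comparing with \eqref{upper},
\[
e^{-3L}\,\P(\mathcal B)\le e^{-10L}+o(1).
\]

Finally, let $X\in\cE_{n-1}$ satisfy $\ip{M'}X\ge\val(M')-10$. The optimality of $X^\circ$ gives $\psi(\Theta(X))\le\psi(\Theta(X^\circ))+10$, and hence $\Theta(X)\le\Theta(X^\circ)+10\rho$. Outside $\mathcal B$, every such $X$ therefore has $\|X\|_F\le n^{4/5+3\varepsilon}$. This conclusion does not involve $L$, and $\P(\mathcal B)\le e^{-7L}+o(1)$. Letting $n\to\infty$ and then $L\to\infty$ proves the proposition. \qed

\section{Random matrix estimates}\label{appB}

\subsection{Proof of Lemma~\ref{lem:rmt}}
(a) The bound on $\|W\|$ is the quoted edge estimate, and the bound on $M_{ii}$ follows from sub-Gaussianity. The cumulant generating function of a centered weight is $s^2/2+O(|s|^3)$ near $0$. Hence $\log\E e^{0.9\,\sigma^\top W\sigma}=(0.81+o(1))n$, uniformly in $\sigma\in\{\pm1\}^n$. Thus $\P(\sigma^\top W\sigma>1.8\,n)\le e^{-(0.81-o(1))n}$, and a union bound applies because $0.81>\log2$.

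\smallskip
(b) Let $\zeta$ lie on the circle $|\zeta-2-s|=s/4$. Put $G=(\zeta-W)^{-1}$, $f=\one/\sqrt n$ and $\Psi=n^{-1/2}s^{-1/4}$. If $\beta>0$, then
\[
(\zeta-M)^{-1}=G-\frac{Gff^\top G}{(\beta n)^{-1}+f^\top Gf}.
\]
By \eqref{iso}, the denominator has real part at least $c$, and the entries of $Gf$ are $\Op(\Psi)$. So, for every $\beta\ge0$, the entries of $(\zeta-M)^{-1}-g(\zeta)$ are $\Op(\Psi)$. A polynomial net and Lipschitz continuity make this bound simultaneous in $\zeta$. Since $M\preceq W\preceq2+\rho^2/2$, the resolvent is analytic in the disc, and Cauchy's formula gives the claim.

\smallskip
(c) If $|J|\ge c_1n$, where $c_1$ is a small constant, then \eqref{small} holds once $C_0$ is large. Let $1\le k=|J|<c_1n$, $T=J^c$ and $\eta=C_1\varphi(k/n)$. Since $A\succeq z-W$, it suffices to prove that $z+\eta-W-\frac12I_J\succeq0$. By the Schur complement, this follows from
\begin{equation}\label{schur}
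\|W_{JJ}\|\le1/4,\qquad\|W_{JT}HW_{TJ}\|\le5/4,\qquad\text{where }H:=(z+\eta-W_{TT})^{-1}.
\end{equation}
The norm of a symmetric matrix on $\R^J$ is at most twice the largest absolute value of its quadratic form on a $1/4$-net of the sphere, and such a net has at most $9^k$ points. The first bound in \eqref{schur} thus fails with probability at most $2\cdot9^ke^{-cn}$.

For the second bound, \eqref{iso} and $1-g_1(\rho^2)\asymp\rho$ show that $\tr(z-W)^{-1}\le n$ with overwhelming probability. On this event and that of (a), for all $J$ at once,
\[
0\preceq H\preceq((z-W)^{-1})_{TT},\qquad\tr H\le n,\qquad\|H\|\le(\eta+\rho^2/2)^{-1}.
\]
Positivity and the last two bounds depend only on $W_{TT}$, which is independent of $W_{TJ}$. Given them, apply \eqref{HW} to $W_{TJ}a$ for each point $a$ of the net, with $s=1/8$ and $\|H\|_F^2\le\|H\|\tr H$. The second bound in \eqref{schur} then fails with probability at most $2\cdot9^ke^{-cn(\eta+\rho^2/2)}$.

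There are at most $e^{n\varphi(k/n)}$ sets of size $k$. For small $c_1$ and large $C_1$, a union bound proves \eqref{small}.

To deduce \eqref{pot}, write $\Gamma=\int_0^{\|\Gamma\|}I_{J_u}\,du$, where $J_u=\{j:\Gamma_j>u\}$, and apply \eqref{small}. With $\tau=\|\Gamma\|_F/\sqrt n$ we have $|J_u|/n\le\min\{1,\tau^2/u^2\}$, so $\int\varphi(|J_u|/n)\,du\lesssim\tau$. The same integral is at most $\log(en)\tr\Gamma/n$, because $\varphi(k/n)\le(k/n)\log(en)$. \qed

\subsection{Proof of Lemma~\ref{lem:x}}
Write $x=x_\eta$, $G=(A+\eta)^{-1}$ and $G^\circ=(A'+\eta)^{-1}$.

\smallskip
(a) The Schur complement formulas give
\[
x_j=\frac{G_{ji}}{G_{ii}},\qquad1+\|x\|^2=\frac{(G^2)_{ii}}{G_{ii}^2},\qquad m^\top x=A_{ii}+\eta-\frac1{G_{ii}} .
\]
The three claims follow from Lemma~\ref{lem:rmt}(b) and the identity $g_1+1/g_1=2+s$.

\smallskip
(b) By \eqref{shift}, $x=G^\circ\widetilde w-\one/(n-1)$. The constant vector changes $x^\top D^\circ x$ by $\Op(n^{-3/5})$. By \eqref{conc}, it remains to bound the trace and the Frobenius norm of $G^\circ D^\circ G^\circ$.

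By Lemma~\ref{lem:rmt}(b), the diagonal entries of $(G^\circ)^2$ equal a common number of size $O(n^{1/5})$, up to $\Op(1)$. Therefore
\[
\tr(G^\circ D^\circ G^\circ)\prec n^{1/5}|\tr D^\circ|+\sqrt n\,\|D^\circ\|_F\prec n^{4/5},
\]
and
\[
\|G^\circ D^\circ G^\circ\|_F\le\|G^\circ\|\,\|D^\circ G^\circ\|_F\prec n^{2/5}\,n^{3/10}\,n^{1/10}=n^{4/5}.
\]
Dividing by $n$ gives the claim.

\smallskip
(c) Condition on $M'$, and let $f(w)=\|G^\circ w\|_4$. By sub-Gaussianity,
\[
\E f^4\lesssim n^{-2}\sum_j\big((G^\circ)^2\big)_{jj}^2\lesssim(n\eta)^{-1}.
\]
The function $f$ is convex. Since $\|v\|_4^2\le\|v\|\|v\|_\infty$, its Lipschitz constant $\ell$ satisfies $\ell^2\lesssim\eta^{-5/4}$. Let $\bar w$ be an independent copy of $w$. The Efron--Stein inequality and convexity give
\[
\Var f\le\ell^2\,\E\max_j(w_j-\bar w_j)^2\lesssim\frac{\eta^{-5/4}\log n}n\le(n\eta)^{-1/2}\rho\log n .
\]
By Chebyshev's inequality, $f^2\le C(n\eta)^{-1/2}$ outside an event of probability $O(\rho\log n)$. By \eqref{shift}, $\|x-G^\circ w\|_4^2\lesssim\ell^2/n+n^{-3/2}\lesssim(n\eta)^{-1/2}$. A union bound over the $O(\log n)$ values of $\eta$ completes the proof. \qed

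\end{document}
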